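# EXPONENTIALLY MANY CONTACT CHANGES IN OPTIMAL COORDINATED MOTIONS ON A PLANE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ agents of equal priority that move on a plane with the least total energy while keeping a prescribed separation. Hu, Prandini, and Sastry asked whether the contact graph of an optimal maneuver changes only finitely often. We show that the number of changes has no subexponential bound in $n$. For $n=4k+1$, there is an open set of encounters whose unique optimal maneuver is piecewise analytic and brings one pair of agents into contact on at least $2^{k-1}$ separate occasions. For $n=8k-3$, the optimal maneuver can pass through $2^k$ different contact graphs. The total distance traveled is less than a tenth of the separation, and for such short maneuvers the second count is sharp up to the base of the exponential. The construction also shows that it is NP-hard to decide whether two given agents ever touch. Moreover, unless P = NP, the optimal energy cannot be computed in time polynomial in the input length and the number of correct digits. Both statements hold even when the optimum is unique and its homotopy type is known.

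**Key words.** cooperative motion planning, contact graph, obstacle problem, lower bounds, NP-hardness.

**AMS subject classifications.** 49J40, 49N60, 68Q17, 93C85.

**1. Introduction.** This paper concerns the complexity of a single optimal maneuver. Several agents must travel between given positions in the plane, with no two of them ever closer than $R$, and the sum of their energies is to be minimized. At each time, the pairs at distance exactly $R$ form the *contact graph*. While this graph is constant, the agents obey an ordinary differential equation. An optimal maneuver can therefore be viewed as an execution of a hybrid system whose discrete states are contact graphs [6]. Contacts are also the variables of a recent large-scale planner for a different cost, the squared acceleration [8].

Hu, Prandini, and Sastry [7] classified maneuvers by braids, derived optimality conditions, and solved the two-agent problem. In Section 3.7 of their paper they ask whether the time interval can always be cut into finitely many pieces with constant contact graph. The corresponding statement for one analytic obstacle is a theorem of Albrecht and Berg [1]. On the computational side, [7] identifies the choice among homotopy types as the major task and treats each type approximately by convex optimization.

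We give limits to progress in both directions. Any bound on the number of pieces must be at least exponential in $n$, already for equal priorities and contact graphs contained in one tree (Theorem 4.2). Knowing the homotopy type does not make the problem tractable at high accuracy either (Theorem 5.1). We prove finiteness for our examples, but do not address it in general. We know of no earlier superpolynomial lower bound for contact changes of optimal maneuvers. Classical hardness results for motion planning rely on confinement [11] or on many competing routes among obstacles [4]. Our instances have no obstacles and only one relevant route.

The closest earlier work is on elastic collisions. Burago and Ivanov [3] constructed exponentially many collisions of identical balls in space, and Qiu [10] did so in the plane. Their constructions use nearly perpendicular contacts, a diagonal rescaling that makes the interaction one-directional, and the insertion of new events midway between old ones. We use these three devices, and our junctions have the same shape as Qiu's. The billiard results do not apply to optimal maneuvers, however. Colliding discs exchange instantaneous repulsive impulses. Energy-minimizing agents stay in contact and accelerate *toward* each other, at rates determined by a boundary value problem. Our main step is to show that such agents can simulate a tree of scalar obstacle problems, with polynomially many bits of input and with a certificate of global optimality.

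Section 2 gives optimality conditions for short maneuvers, and Section 3 proves the simulation theorem. The exponential lower bounds are derived in Section 4 and the hardness results in Section 5. Section 6 concludes. Two technical proofs are placed in the appendices.

**2. Short optimal maneuvers.**

**2.1. Statement of the problem.** We normalize $R=1$ and $T=[0,1]$. An *encounter* is a pair $\mathbf a,\mathbf b\in\mathbb R^{2n}$ of starting and destination configurations. A maneuver $\alpha\in H^1(T,\mathbb R^{2n})$ from $\mathbf a$ to $\mathbf b$ is *conflict-free* if $\|\alpha_i(t)-\alpha_j(t)\|\ge1$ for all $i\ne j$ and all $t$. The problem is to minimize

$$E(\alpha)=\frac12\int_0^1\|\dot\alpha\|^2\,dt \tag{2.1}$$

over conflict-free maneuvers. This is $n$ times the cost of [7] with equal priorities. That paper admits only piecewise $C^2$ maneuvers. The optimal maneuvers constructed below lie in this smaller class, so they solve both versions of the problem.

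DEFINITION 2.1 (Simple encounter). *An encounter is simple if the following hold.*

- *All pairwise distances in $\mathbf a$ and in $\mathbf b$ exceed $1$.*
- *The optimal maneuver is unique, $C^1$, and piecewise analytic, and its contact graph changes finitely often.*
- *All its contact graphs are subgraphs of one tree, and the agents travel a total distance less than $1/10$.*

In a simple encounter the agents stay in disjoint discs around their starting points. The optimal braid is therefore that of the straight segments from $a_i$ to $b_i$.

**2.2. Optimality conditions.** Let $\mathcal E$ be the edge set of a graph on the agents with maximum degree at most $4$. For $e=\{i,j\}\in\mathcal E$ put
$$g_e(\mathbf q)=\tfrac12(\|q_i-q_j\|^2-1).$$
Let $A(\mathbf q)$ be the Jacobian of $g=(g_e)$, and let $M(\mathbf q)=A(\mathbf q)A(\mathbf q)^T$. The diagonal entries of $M$ are $2\|q_i-q_j\|^2$. The entry for edges $\{i,j\}$ and $\{i,l\}$ is $(q_j-q_i)^T(q_l-q_i)$, and the entry for disjoint edges is zero.

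Consider $\alpha\in W^{2,\infty}$ and a bounded multiplier $\lambda$ satisfying, almost everywhere,

$$\ddot\alpha=-A(\alpha)^T\lambda,\qquad \lambda_e\ge0,\qquad \lambda_e\,g_e(\alpha)=0. \tag{2.2}$$

Differentiation gives

$$\frac{d^2}{dt^2}g_e(\alpha)=\|\dot\alpha_i-\dot\alpha_j\|^2-(M(\alpha)\lambda)_e. \tag{2.3}$$

We repeatedly use the fact that the second derivative of a $W^{2,\infty}$ function vanishes almost everywhere on its zero set.

PROPOSITION 2.2 (Global optimality). *If $\alpha$ is conflict-free and satisfies (2.2) with all $\lambda_e\le1/2$, then it is the unique optimal maneuver between its endpoints.*

*Proof.* Let $\alpha+\xi$ be a competitor. For $e=\{i,j\}$,
$$(A(\alpha)\xi)_e=g_e(\alpha+\xi)-g_e(\alpha)-\tfrac12\|\xi_i-\xi_j\|^2 .$$
Integrating by parts and using $\sum_e\|\xi_i-\xi_j\|^2\le8\|\xi\|^2$, we get
$$E(\alpha+\xi)-E(\alpha)=\frac12\int\|\dot\xi\|^2+\int\lambda^TA(\alpha)\xi\ \ge\ \frac12\int\|\dot\xi\|^2-2\int\|\xi\|^2 .$$
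This is positive for $\xi\neq0$, because $\int\|\dot\xi\|^2\ge\pi^2\int\|\xi\|^2$. $\square$

Call $\mathbf p\in\mathbb R^{2n}$ a *tree packing* if its pairs at distance $1$ form a spanning tree $\mathcal E$ of maximum degree at most $4$, and all other distances are at least $4/3$.

PROPOSITION 2.3 (Existence of multipliers). *There is an absolute constant $C$ with the following property. Let $\mathbf p$ be a tree packing, and let $\mathbf a,\mathbf b$ be conflict-free configurations within distance $\varrho\le n^{-2C}$ of $\mathbf p$. Then the optimal maneuver is unique, has contacts only in $\mathcal E$, and satisfies (2.2) with*
$$\|\dot\alpha\|_\infty\le n^C\varrho,\qquad \|\ddot\alpha\|_\infty+\|\lambda\|_\infty\le n^C\varrho^2,\qquad \lambda_e\le 1/2.$$

*Proof.* See Appendix A. $\square$

**3. Simulation of networks of obstacle problems.**

**3.1. The scalar obstacle problem.** Given $f\in L^\infty(T)$ and nonnegative values $\gamma(0),\gamma(1)$, the problem

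$$\ddot\gamma=f-\zeta,\qquad\gamma\ge0,\qquad\zeta\ge0,\qquad\gamma\zeta=0 \tag{3.1}$$

has a unique solution with $\gamma\in W^{2,\infty}$; see [9]. It satisfies $\zeta\le f_+$, where $f_+=\max(f,0)$.

Put $\omega(t)=t(1-t)$ and $\|f\|_\omega=\int_0^1\omega|f|$. The Dirichlet Green function $G(t,s)$ of $-d^2/dt^2$ is at most $\omega(s)$. Hence every $w\in W^{2,\infty}$ satisfies

$$\|w\|_\infty\le|w(0)|+|w(1)|+\|\ddot w\|_\omega. \tag{3.2}$$

The next lemma is a weighted form of the classical $L^1$ contraction principle (cf. [2]).

LEMMA 3.1 (Stability). *Let $(\gamma,\zeta)$ and $(\tilde\gamma,\tilde\zeta)$ solve (3.1) for $f$ and $\tilde f$, and let $w=\gamma-\tilde\gamma$. Then*
$$\|\zeta-\tilde\zeta\|_\omega\le\|f-\tilde f\|_\omega+|w(0)|+|w(1)|.$$

*Proof.* Where $w>0$ we have $\zeta=0$, and where $w<0$ we have $\tilde\zeta=0$. Almost everywhere on $\{w=0\}$ we have $\ddot w=0$. In all three cases,
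$$|\zeta-\tilde\zeta|\le|f-\tilde f|+\operatorname{sgn}(w)\,\ddot w .$$
Let $\psi=(w^2+\eta^2)^{1/2}$ with $\eta>0$. Then $w\ddot w/\psi\le\ddot\psi$, and
$$\int\omega\ddot\psi=\psi(0)+\psi(1)-2\int\psi\le\psi(0)+\psi(1).$$
Letting $\eta\to0$ gives the claim. $\square$

**3.2. Networks.** A *network* is a rooted tree of *cells*. Each cell $v$ has real gains $\rho_v,\sigma_v$ and is either a *link* or a *switching cell*. A switching cell also has a threshold $h_v$ and nonnegative boundary values $\gamma_v(0),\gamma_v(1)$. Starting from the leaves, define the input $x_v(t)$ and output $y_v(t)$ by

$$x_v=\sum_{w\text{ child of }v}y_w,\qquad y_v=\rho_vx_v+\sigma_v\zeta_v. \tag{3.3}$$

In a link, $\zeta_v=0$. In a switching cell, $(\gamma_v,\zeta_v)$ solves (3.1) with $f=h_v-x_v$.

We associate agents and edges with the cells as follows.

- A cell has a *rod*, which is a path of $\ell=\ell_v\ge2$ agents $P_1,\dots,P_\ell$. The agent $P_\ell$ is its *head*.
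- A switching cell has two more agents $F$ and $Z$, with edges $P_\ell F$ (the *switch* $s_v$) and $FZ$ (the *presser*).
- The head of a child is identified with a specified rod agent of its parent, other than the parent's head. Different children use different agents.

The resulting graph $\mathcal E$ is a tree. A *layout* places its agents at distinct points of $\mathbb Z^2$, subject to three rules. The agents $P_1,\dots,P_\ell$, followed by $F$ if present, are consecutive on a grid line. Each presser is perpendicular to its switch, and each rod to its parent's rod. The pairs at distance $1$ are exactly the edges.

For a set $U$ of switching cells, define numbers $x_v^U$ by (3.3), using $\zeta_v=(h_v-x_v^U)_+$ for $v\in U$ and $\zeta_v=0$ otherwise. The number $x^U_v$ depends only on which proper descendants of $v$ belong to $U$.

DEFINITION 3.2 (Admissible network). *A network is admissible of size $S$ if it has a layout and at most $S$ agents, if all its gains, thresholds, and boundary values are at most $2^S$ in absolute value, and if every switching cell satisfies*
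$$\gamma_v(0),\ \gamma_v(1)\ge2^{-S},\qquad |h_v-x_v^U|\ge2^{-S}\quad\text{for all }U.$$

In this section and Appendix B, the constants in $O(\cdot)$ are independent of $\varepsilon$ and bounded by $2^{S^C}$ for an absolute constant $C$. "Sufficiently small $\varepsilon$" means $\varepsilon\le2^{-S^{C'}}$ for a suitable absolute constant $C'$. By induction over the cells, $x_v$, $\zeta_v$, $\gamma_v$, and $\dot\gamma_v$ are all $O(1)$.

Give the root the *level* $d=S$, and give each child the level of its parent minus one. All levels are at least $1$. An edge has the level of its cell.

THEOREM 3.3 (Simulation). *Consider an admissible network of size $S$. Let $\varepsilon$ be sufficiently small, and put $\delta=\varepsilon^{S+3}$. There is an open ball of radius $\delta^4$ of simple encounters whose optimal maneuvers satisfy (2.2) on the tree $\mathcal E$. For each of them and each switching cell $v$, the functions*
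$$\tilde\gamma_v=\frac{g_{s_v}(\alpha)}{\delta^2\varepsilon^{d(v)}},\qquad \tilde\zeta_v=\Big(1+\frac1{\ell_v}\Big)\frac{\lambda_{s_v}}{\delta^2\varepsilon^{d(v)}}$$
*satisfy*

$$\|\tilde\gamma_v-\gamma_v\|_\infty=O(\varepsilon),\qquad\|\tilde\zeta_v-\zeta_v\|_\omega=O(\varepsilon). \tag{3.4}$$

*If $\varepsilon$ and the network data are rational, a rational point of the ball can be computed from them and the layout in time polynomial in $S$ and their bit length.*

The proof occupies the next three subsections and Appendix B.

**3.3. The packing.** For a child $w$ of $v$, put
$$\beta_w=-\ell_v\rho_w,\qquad \beta'_w=\frac{\ell_v}{\ell_w}\big[(\ell_w+1)\sigma_w+(\ell_w-1)\rho_w\big].$$
We perturb the layout, keeping all edge lengths equal to $1$ and all rods straight. Let $u_v,u_v',u_v''$ be the unit directions of $P_1P_\ell$, $P_\ell F$, and $FZ$ in cell $v$. In the root, $u_v$ and $u'_v$ keep their layout directions. The remaining directions are chosen from the root downward, near their layout values, so that

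$$-u_w^Tu_v=\varepsilon\beta_w,\qquad u_w'^{\,T}u_v=\varepsilon\beta_w',\qquad -u_v'^{\,T}u_v''=\varepsilon. \tag{3.5}$$

Conditions involving absent edges are omitted. Place the first agent of the root's rod at the origin. All directions and relative positions change by $O(\varepsilon)$. Since nonadjacent grid points are at distance at least $\sqrt2$, the result is a tree packing $\mathbf p$.

Write $M=M(\mathbf p)$, $D=\operatorname{diag}(\varepsilon^{d(e)})$, and $\hat M=D^{-1}MD$. Entries of $M$ between a cell and its child are of order $\varepsilon$. In $\hat M$, those in the parent's rows become of order $1$, and those in the child's rows become of order $\varepsilon^2$. Thus

$$\hat M=N+O(\varepsilon) \tag{3.6}$$

for a block triangular matrix $N$, which we now describe.

Let $\nu\in\mathbb R^{\mathcal E}$, and fix a cell. Let $\nu_1,\dots,\nu_{\ell-1}$ be the entries of $\nu$ on its rod, and let $\nu_\ell$ be the entry on its switch (zero for a link). Put $\nu_0=0$. If a child $w$ is attached at $P_j$, let
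$$\varphi_j=\beta_w\,\nu_{\text{last rod edge of }w}+\beta_w'\,\nu_{s_w},$$
where the second term is absent for a link. Otherwise let $\varphi_j=0$. With $\theta_j=\nu_j-\nu_{j-1}+\varphi_j$, we have

$$(N\nu)_{P_jP_{j+1}}=\theta_j-\theta_{j+1},\qquad (N\nu)_{P_\ell F}=\nu_\ell+\theta_\ell,\qquad (N\nu)_{FZ}=2\nu_{FZ}. \tag{3.7}$$

The diagonal blocks of $N$ are tridiagonal, with diagonal entries $2$ and neighboring entries $-1$. The inverse of such a block has nonnegative entries, all at most $S$.

LEMMA 3.4 (Absorption). *If $z\ge0$ and $2z_e\le\sum_{e'\ne e}|\hat M_{ee'}|z_{e'}+\eta$ for all $e$, where $\eta\ge0$, then $\max z=O(\eta)$.*

*Proof.* Replace the off-diagonal entries of $N$ by minus their absolute values. The resulting matrix $N'$ is block triangular with the same diagonal blocks. By substitution, its inverse is nonnegative and $O(1)$. Every entry of $N'z$ is at most $\eta+O(\varepsilon)\max z$. Hence $\max z\le O(\eta)+O(\varepsilon)\max z$, and the last term can be absorbed. $\square$

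LEMMA 3.5 (Elimination). *Any values of $\nu$ on the switches extend uniquely to a vector with $(N\nu)_e=0$ on all other edges. Put $\zeta_v=(1+1/\ell_v)\nu_{s_v}$, and compute $x_v$ from these numbers by (3.3). Then*
$$(N\nu)_{s_v}=x_v+\zeta_v .$$
*If $(N\nu)_e=O(\varepsilon)$ on the other edges instead, this identity holds up to $O(\varepsilon)$.*

*Proof.* The principal submatrix of $N$ on the other edges has the same block structure, so its inverse is $O(1)$. This gives the unique extension and reduces the last assertion to the exact one.

Assume inductively that $\sum_j\varphi_j=\ell x_v$, which is true at the leaves. By (3.7), all $\theta_j$ have a common value $\theta$. Summing them gives $\ell\theta=\nu_\ell+\ell x_v$. Therefore
$$\theta=x_v+\frac{\zeta_v}{\ell+1},\qquad \nu_\ell+\theta=x_v+\zeta_v,\qquad \nu_{\ell-1}=\frac{\ell-1}{\ell+1}\zeta_v-x_v .$$
By the choice of $\beta_v$ and $\beta'_v$, the quantity $\beta_v\nu_{\ell-1}+\beta_v'\nu_\ell$ equals $y_v$ times the length of the parent's rod. This continues the induction. $\square$

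Apply Lemma 3.5 at each time to the functions $\zeta_v$ of the network, obtaining $\nu(t)=O(1)$. Put $\gamma_{s_v}=\gamma_v$ and $h_{s_v}=h_v$, and put $\gamma_e=0$ and $h_e=0$ on all other edges. Then

$$\ddot\gamma=h-N\nu=h-\hat M\nu+O(\varepsilon). \tag{3.8}$$

**3.4. The encounter.** The first term on the right of (2.3) is our only source of forcing, and it cannot be negative. We therefore add a constant load $\lambda^0$, which will also hold the rods together. In a cell with $\ell$ rod agents, let
$$\lambda^0_{P_jP_{j+1}}=j(\ell-j),\qquad\lambda^0_{P_\ell F}=0,\qquad\lambda^0_{FZ}=\ell/\varepsilon,$$
and define

$$c=M\lambda^0+Dh. \tag{3.9}$$

On a rod edge, $c_e=2+O(\varepsilon)$. On a presser, $c_e=2\ell/\varepsilon$. On a switch, the last condition in (3.5) gives
$$c_e=-(\ell-1)+\ell+O(\varepsilon)=1+O(\varepsilon).$$
Thus $c>0$ and $c=O(1/\varepsilon)$.

Write $p_{ij}=p_i-p_j$, and let $\perp$ denote rotation by $\pi/2$. For each edge $e=\{i,j\}$, prescribe

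$$\begin{aligned}a_i-a_j&=\big(1+\delta^2\varepsilon^{d(e)}\gamma_e(0)+\delta^3\big)p_{ij},\\ b_i-b_j&=\big(1+\delta^2\varepsilon^{d(e)}\gamma_e(1)-\tfrac12\delta^2c_e+\delta^3\big)p_{ij}+\delta\sqrt{c_e}\,p_{ij}^\perp .\end{aligned} \tag{3.10}$$

Keep the first agent of the root's rod at the origin. Since $\mathcal E$ is a tree, this determines an encounter, which is the center of the ball in Theorem 3.3. Its coordinates are obtained by arithmetic operations and square roots of numbers bounded away from zero. They can therefore be approximated within a small fraction of $\delta^4$ in polynomial time.

For every $(\mathbf a,\mathbf b)$ in the ball,

$$g_e(\mathbf a)=\delta^2\varepsilon^{d(e)}\gamma_e(0)+\delta^3+O(\delta^4\varepsilon^{-2})>0. \tag{3.11}$$

The same holds for $\mathbf b$, with $\gamma_e(1)$ in place of $\gamma_e(0)$.

**3.5. Proof of Theorem 3.3.** Proposition 2.3 applies with $\varrho=O(\delta\varepsilon^{-1/2})$. It gives a unique optimal maneuver, with contacts only in $\mathcal E$ and total length less than $1/10$. It also gives
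$$\alpha=\mathbf p+O(\delta\varepsilon^{-1/2}),\qquad \lambda=O(\delta^2/\varepsilon),\qquad \dot\alpha=\mathbf b-\mathbf a+O(\delta^2/\varepsilon).$$
Substitute these estimates in (2.3). Writing $g(t)=g(\alpha(t))$ and $\bar\lambda=\delta^{-2}\lambda$, we obtain

$$\delta^{-2}\ddot g=c-M\bar\lambda+O(\delta\varepsilon^{-2})=c-M\bar\lambda+O(\varepsilon^{S+1}). \tag{3.12}$$

Define $\tilde\gamma=\delta^{-2}D^{-1}g$ and $\tilde\nu=D^{-1}(\bar\lambda-\lambda^0)$. By (3.9),

$$\ddot{\tilde\gamma}=h-\hat M\tilde\nu+O(\varepsilon). \tag{3.13}$$

By (3.11), $\tilde\gamma-\gamma=O(\varepsilon)$ at both endpoints.

Fix an edge $e$. Row $e$ of (3.13) is a problem of the form (3.1) for $\tilde\gamma_e$, with multiplier $2(\tilde\nu_e+\varepsilon^{-d(e)}\lambda^0_e)$. Row $e$ of (3.8) is such a problem for $\gamma_e$, with multiplier $2(\nu_e+\varepsilon^{-d(e)}\lambda^0_e)$. For a switch this holds by construction. For any other edge it holds because $\gamma_e=0$, $\lambda^0_e\ge1$, and $\nu_e=O(1)$.

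In the difference of the two forcing terms, the load cancels. Lemma 3.1 therefore gives
$$2\|\tilde\nu_e-\nu_e\|_\omega\le\sum_{e'\ne e}|\hat M_{ee'}|\,\|\tilde\nu_{e'}-\nu_{e'}\|_\omega+O(\varepsilon).$$
By Lemma 3.4,

$$\|\tilde\nu_e-\nu_e\|_\omega=O(\varepsilon)\quad\text{for all }e. \tag{3.14}$$

Subtracting (3.8) from (3.13) and applying (3.2) gives $\|\tilde\gamma-\gamma\|_\infty=O(\varepsilon)$. This proves (3.4).

It remains to show that the contact graph changes finitely often and that $\alpha$ is piecewise analytic. This is done in Appendix B. $\square$

**4. Exponentially many contacts.** It is convenient to specify networks on other time intervals. An affine change of time to $[0,1]$ preserves $x_v$, $\zeta_v$, and $h_v$, and divides $\gamma_v$ by the square of the length of the interval.

**4.1. Doubling a pulse train.** Fix an offset $\tau$ and a half-width $r>0$. For a period $L$, put
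$$\Delta_L(t)=\operatorname{dist}(t,\tau+L\mathbb Z),$$
and let $X_L$ be the indicator function of $\{\Delta_L\le r\}$.

LEMMA 4.1 (Response to pulses). *Suppose that $0<h<1$ and $r/h<L/2$. Put*
$$\Gamma(u)=\tfrac h2(r/h-u)_+^2-\tfrac12(r-u)_+^2 .$$
*Then $\Gamma$ is nonincreasing on $[0,\infty)$ and is positive exactly on $[0,r/h)$. The pair*
$$\gamma=\Gamma(\Delta_L),\qquad\zeta=h\cdot\mathbf 1_{\{\Delta_L\ge r/h\}}$$
*solves (3.1) on the real line with $f=h-X_L$.*

*Proof.* We have $\Gamma'(u)=(h-1)u$ on $[0,r]$ and $\Gamma'(u)=hu-r$ on $[r,r/h]$. Beyond $r/h$, $\Gamma$ vanishes. Thus $\Gamma'$ is continuous and vanishes at $0$ and $L/2$, so $\gamma\in W^{2,\infty}$. One more differentiation gives the equation. $\square$

For $r<L/4$ we define two kinds of switching cells. Both have $\ell=3$, and both take their boundary values from Lemma 4.1.

- A *doubler* of period $L$ has $h=r/(L/2-r)$, $\rho=1$, and $\sigma=1/h$. On input $X_L$, its multiplier consists of pulses midway between those of $X_L$. Its output is $X_{L/2}$.
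- A *reader* of period $L$ has $h=4r/L$, $\rho=1$, and $\sigma=0$. On input $X_L$, it has $\gamma=0$ exactly where $\Delta_L\ge L/4$. Its output is $X_L$.

A *chain* is a sequence of switching cells with $\ell=3$, each having its head at the agent $P_1$ of the next. A chain of $k$ cells has $4k+1$ agents. It has a staircase layout, made of the following two cells and their translates by multiples of $(2,2)$.

| cell | $P_1$ | $P_2$ | $P_3$ | $F$ | $Z$ |
|---|---|---|---|---|---|
| horizontal | $(0,0)$ | $(1,0)$ | $(2,0)$ | $(3,0)$ | $(3,-1)$ |
| vertical | $(2,0)$ | $(2,1)$ | $(2,2)$ | $(2,3)$ | $(1,3)$ |

In the full periodic pattern, the occupied points $(x,y)$ have $x-y\in\{0,1,2,3\}$ in even rows and $x-y\in\{-2,-1,1,4\}$ in odd rows. Comparing neighboring points shows that there are no unintended pairs at distance $1$.

In a chain of doublers and readers, $x_v^U\in\{0,1\}$ for every $U$. Indeed, a reader copies its input, while a doubler maps $1$ to $1$ and maps $0$ to $0$ or $1$. Hence

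$$|h_v-x^U_v|\ge\min(h_v,1-h_v). \tag{4.1}$$

**4.2. The lower bounds.**

THEOREM 4.2 (Exponentially many contact changes). *Let $k\ge2$, and let the priorities be equal.*

(i) *For $n=4k+1$, there is a nonempty open set of simple encounters in which the set of times when agents $1$ and $2$ are in contact has at least $2^{k-1}$ connected components.*

(ii) *For $n=8k-3$, there is a nonempty open set of simple encounters in which the optimal maneuver has at least $2^k$ different contact graphs.*

*Each set contains a rational encounter of bit length polynomial in $k$.*

*Proof.* Take $\tau=0$, $r=1/8$, and the time interval $[1/8,\,2^k-1/8]$. On this interval $X_{2^k}=0$ almost everywhere, so $X_{2^k}$ is the input of a leaf.

For (i), chain together doublers of periods $2^k,2^{k-1},\dots,2$. For (ii), put a reader of period $2^j$ before the doubler of period $2^j$, for each $j$, and omit the last doubler. The two chains have $k$ and $2k-1$ cells. In both, every cell of period $L$ has input $X_L$.

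All boundary values equal $\Gamma(r)=r^2(1-h)^2/(2h)$, and all thresholds lie in $[2^{-k-2},1/4]$. By (4.1), both networks are admissible of size $S$ linear in $k$. Apply Theorem 3.3. The interval lengths and positive margins used below are at least a fixed power of $2^{-k}$ after rescaling time. They therefore dominate the errors in (3.4) for some $\varepsilon=2^{-\operatorname{poly}(k)}$.

(i) The last doubler has $\zeta=1/7$ within distance $1/8$ of each of the $2^{k-1}$ odd integers in the interval. It has $\gamma=\Gamma(0)>0$ at the even integers between them. By (3.4), $\tilde\zeta$ is nonzero on a set of positive measure near each odd integer, and $\tilde\gamma>0$ at each even integer. The two agents of this switch, labeled $1$ and $2$, have the required contacts.

(ii) Fix any subset $I\subset\{1,\dots,k\}$. Define $t_0=1/4$ and
$$t_j=\begin{cases}2^{j-1}-t_{j-1},&j\in I,\\ t_{j-1},&j\notin I.\end{cases}$$
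Then $0<t_j<2^{j-1}$, and downward induction gives $\Delta_{2^j}(t_k)=t_j$. Moreover, $t_j\ge2^{j-2}+1/4$ if $j\in I$, and $t_j\le2^{j-2}-1/4$ otherwise.

Consider the times within distance $1/8$ of $t_k$. There, the reader of period $2^j$ has $\zeta=h$ if $j\in I$, and $\gamma\ge h/128$ otherwise. By (3.4), the switches of the readers outside $I$ are out of contact at all these times. Those in $I$ are all in contact, except on a set of $\omega$-weighted measure $O(\varepsilon)$. So at some time exactly the readers in $I$ are in contact. The $2^k$ choices of $I$ give different contact graphs. $\square$

For short maneuvers, part (ii) has the right order in the exponent.

PROPOSITION 4.3 (Upper bound). *A conflict-free maneuver in which the agents travel a total distance $\Lambda$ has at most $(1+10\Lambda)\,8^n$ different contact graphs.*

*Proof.* Cut $T$ into at most $1+10\Lambda$ intervals, each with total travel at most $1/10$. A pair that touches during one of them is within distance $1.1$ at its beginning.

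An agent has at most six neighbors within that distance. Otherwise two of them would subtend an angle at most $2\pi/7$, and their squared distance would be at most
$$0.01+4(1.1)^2\sin^2(\pi/7)<1.$$
Thus at most $3n$ pairs can touch during each interval, and they form at most $8^n$ graphs. $\square$

Adding distant stationary agents covers all values of $n$. Consequently, the largest number of contact graphs in an optimal maneuver of total length less than $1/10$ is $2^{\Theta(n)}$.

REMARK 1. *On each leg of an $m$-legged maneuver in the sense of [7], the distance between two agents is convex. Their contact set therefore has at most $m$ components. Reproducing the contacts in Theorem 4.2(i) requires at least $2^{k-1}$ legs.*

**5. Hardness within a known homotopy type.** The *simultaneous incongruences* problem has as input integers $\tau_j$ and $q_j\ge2$, for $j=1,\dots,m$, written in binary. It asks whether some integer lies in none of the classes $\tau_j+q_j\mathbb Z$. This problem is NP-complete ([12]; see [5, problem AN2]).

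THEOREM 5.1 (Hardness). *Consider equal priorities and encounters with rational coordinates that are promised to be simple.*

(i) *It is NP-hard to decide whether agents $1$ and $2$ ever touch in the optimal maneuver.*

(ii) *Unless P = NP, no algorithm computes the optimal energy within $2^{-q}$ in time polynomial in $q$ and the input length.*

*Proof.* Given an instance of simultaneous incongruences, arrange that $-q_j<\tau_j\le0$. Put $B=\prod_jq_j$ and $K=\lceil\log_2(B+1)\rceil$. We work on $[1/2,\,B+1/2]$, which contains a full period of integers, and take $r=1/4$.

*The chains.* For each $j$, chain together doublers with offset $\tau_j$ and periods $2^Kq_j,\dots,2q_j$. The train $X_{2^Kq_j}$ vanishes on our interval, so the last doubler has output $X_{q_j}$. Append a terminal switching cell with $h=1/3$, $\rho=\sigma=1$, and both boundary values equal to $1/96$. Denote its gap function by $\gamma_j$.

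For this cell, Lemma 4.1 has $r/h=3/4$ and $\Gamma(1/2)=1/96$. The distance from an endpoint of our interval to $\tau_j+q_j\mathbb Z$ is either $1/2$ or at least $3/2$. In the first case, the periodic solution has the required boundary value. In the second case, it vanishes near the endpoint. We then replace it by $\frac16(\frac14-u)^2$ at distances $u\le1/4$ from the endpoint, and set $\zeta=0$ there. This gives the solution $\gamma_j$, which has three properties:

- $\gamma_j\ge1/96$ within distance $1/2$ of $\tau_j+q_j\mathbb Z$;
- $\gamma_j=0$ at all integers outside this class;
- the output of the cell is $1/3-\ddot\gamma_j$.

*The root.* Pass each terminal output through a link with $\rho=1$ and $\sigma=0$ to a common switching root. Put $\eta=1/(48B^2)$. Give the root the threshold $m/3-\eta$ and both boundary values $m/96-1/192$. The function
$$\Psi(t)=\sum_j\gamma_j(t)-\frac1{192}+\frac\eta2\Big(t-\frac12\Big)\Big(B+\frac12-t\Big)$$
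has these boundary values and satisfies $\ddot\Psi=h-x$ for the root. Its last term lies in $[0,1/384]$.

If the classes cover all integers, then $\Psi\ge1/192$. The root then has $\gamma=\Psi$ and $\zeta=0$.

Otherwise, $\Psi\le-1/384$ at an uncovered integer. The function $\gamma-\Psi$ vanishes at both endpoints, has second derivative $-\zeta$, and is at least $1/384$ at that integer. After rescaling time, (3.2) gives $\|\zeta\|_\omega\ge1/(384B^2)$.

*Admissibility.* Lay the root's rod from $(8,0)$ to $(8m+2,0)$, with $F=(8m+3,0)$ and $Z=(8m+3,1)$. Link $j$ is the vertical rod from $(8j,-3)$ to $(8j,0)$. Lay out chain $j$ as a staircase whose terminal cell is horizontal, with head at $(8j,-3)$.

This chain lies in $y\le-2$. Together with its link, it lies in the strip $8j-1\le x-y\le8j+5$. There are thus no unintended adjacencies between chains or with the root. The staircase pattern leaves both side neighbors of $(8j,-2)$ empty, so the links create none either.

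Inequality (4.1) holds for all chain cells. At the root, $x^U\in\frac13\mathbb Z$, so $|h-x^U|\ge\eta$. The contact set of each doubler stays within $1/4$ of the integers, so its boundary values are at least $h/32$ before rescaling. Hence the network is admissible, with size $S$ polynomial in the input length.

*Proof of* (i). Apply Theorem 3.3 with a sufficiently small $\varepsilon=2^{-\operatorname{poly}(S)}$, and compute a rational encounter in the ball. Let agents $1$ and $2$ be the ends of the root's switch $s$. If the classes cover all integers, (3.4) shows that these agents never touch. Otherwise (3.4) gives

$$\|\lambda_s\|_\omega\ge\kappa:=\frac{\delta^2\varepsilon^S}{1536B^2}, \tag{5.1}$$

so they do touch.

*Proof of* (ii). Split the agents into the pair $\{F,Z\}$ of the root and all the others. Let $E_2^*$ and $E_1^*$ be the optimal energies of these two encounters, respectively. Let $E^*$ be the optimal energy of the whole encounter.

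The value $E_2^*$ comes from the explicit tangent-and-arc solution in [7, Section 3.3]. It can be computed to $q$ bits in polynomial time. The other encounter is simple. Indeed, since $\lambda_s^0=0$, it lies in the ball that (3.9)–(3.10) assign to the network with its root replaced by a link, using the same $S$ and $\varepsilon$.

If the classes cover all integers, then $\lambda_s=0$. Both restrictions of $\alpha$ satisfy Proposition 2.2, so $E^*=E_1^*+E_2^*$.

Otherwise, let $\xi$ be the centroid of $\alpha_F$ and $\alpha_Z$ minus the linear interpolant of its endpoints. Subtracting $\xi$ from both agents is the drift operation of [7]. It preserves their endpoints and separation, and lowers their energy by $\int\|\dot\xi\|^2$. Hence
$$E^*\ge E_1^*+E_2^*+\int\|\dot\xi\|^2 .$$
By (2.2), $\ddot\xi=-\frac12\lambda_s(\alpha_F-\alpha_{P_\ell})$. The vector $\alpha_F-\alpha_{P_\ell}$ has component at least $1/2$ along the direction $u'$ of the root's switch. Therefore
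$$\Big(\int\|\dot\xi\|^2\Big)^{1/2}\ge\int\dot\omega\,u'^{\,T}\dot\xi=-\int\omega\,u'^{\,T}\ddot\xi\ge\frac14\|\lambda_s\|_\omega .$$
By (5.1), $E^*-E_1^*-E_2^*\ge\kappa^2/16$.

Since $\log(1/\kappa)$ is polynomial in the input length, polynomially many bits of the three energies distinguish the two cases. $\square$

**6. Conclusions and future directions.** An optimal maneuver can have exponentially many contact changes while being unique, short, and topologically trivial. Its contacts and its energy can also encode an NP-complete problem. Neither phenomenon requires unequal priorities or redundant contact constraints.

The gaps in these examples are exponentially small, and the open sets we exhibit are correspondingly narrow. The results do not exclude algorithms whose running time is polynomial in the reciprocal of the error. It would be interesting to know whether random perturbations of inverse polynomial size make the expected number of contact changes polynomial. A second question is whether the number of changes for short maneuvers, counting repeated graphs, can grow faster than exponentially in $n$.

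**Appendix A. Proof of Proposition 2.3.** Write $\lesssim$ for an inequality up to a factor bounded by a fixed power of $n$. Translate so that $p_1=0$; then $\|\mathbf p\|\lesssim1$.

Along the straight maneuver from $\mathbf a$ to $\mathbf b$, every squared distance is at least $1-8\varrho^2\omega(t)$. Since $(1+x)^2(1-x)\ge1$ for $0\le x\le1/2$, the maneuver
$$\big(1+8\varrho^2\omega(t)\big)\big((1-t)\mathbf a+t\mathbf b\big)$$
is conflict-free. Its energy is $\lesssim\varrho^2$.

For $K>0$, minimize
$$E(\alpha)+\frac K2\int\sum_{e\in\mathcal E}\big(-g_e(\alpha)\big)_+^2$$
with the given endpoints and no constraints. A minimizer exists by the direct method. It is $C^2$ and satisfies $\ddot\alpha=-A(\alpha)^T\lambda$, with $\lambda_e=K(-g_e(\alpha))_+$.

Its energy is $\lesssim\varrho^2$, so $\|\alpha-\mathbf p\|_\infty\lesssim\varrho$. For $\varrho$ below a fixed negative power of $n$, all edge lengths lie in $[1/2,2]$ and all other distances exceed $5/4$.

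Deleting an edge $e=\{i,j\}$ cuts the tree in two. For any vector $z\in\mathbb R^{\mathcal E}$, the planar components of $A(\alpha)^Tz$ on one side sum to $\pm z_e(\alpha_i-\alpha_j)$. Consequently,

$$\|z\|\le2n\,\|A(\alpha)^Tz\|. \tag{A.1}$$

Let $\Lambda=\max_t\|\lambda(t)\|$, and suppose that $\Lambda>0$. The maximum occurs at an interior time $t^*$; put $\lambda^*=\lambda(t^*)$. The function $-\lambda^{*T}g(\alpha(t))$ is at most $\lambda^{*T}\lambda(t)/K\le\Lambda^2/K$, with equality at $t^*$. Its second derivative at $t^*$ is therefore nonpositive. By (2.3), at that time,
$$\|A(\alpha)^T\lambda^*\|^2\le\sum_{e=\{i,j\}}\lambda_e^*\|\dot\alpha_i-\dot\alpha_j\|^2\le8\Lambda\|\dot\alpha\|_\infty^2 .$$
Together with (A.1), this gives $\Lambda\lesssim\|\dot\alpha\|_\infty^2$. On the other hand,
$$\|\dot\alpha\|_\infty^2\le\int\|\dot\alpha\|^2+2\int\|\dot\alpha\|\,\|\ddot\alpha\|\lesssim\varrho^2+\varrho\Lambda .$$
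For small $\varrho$ the last term is absorbed. We obtain $\Lambda\lesssim\varrho^2$, $\|\ddot\alpha\|_\infty\lesssim\varrho^2$, and $\|\dot\alpha\|_\infty\lesssim\varrho$, uniformly in $K$. These bounds also hold if $\Lambda=0$.

Let $K\to\infty$ along a subsequence for which $\alpha$ converges in $C^1$, and $\ddot\alpha$ and $\lambda$ converge weak-$*$. The limit is conflict-free, because $(-g_e)_+=\lambda_e/K\to0$. Near any time at which the limiting gap is positive, the corresponding multipliers eventually vanish. The limit thus satisfies (2.2) and the stated bounds. Proposition 2.2 shows that it is the unique optimal maneuver. $\square$

**Appendix B. Finiteness of the contact changes in Theorem 3.3.** We use the notation of Section 3.5. Pointwise equations are understood almost everywhere.

*Rods and pressers.* For each edge, either $\bar\lambda_e=0$ or $\ddot g_e=0$. Consider the rows of (3.12) that belong to rod edges and switches. Pressers enter $M\bar\lambda$ with nonnegative coefficients, so their terms can be dropped when bounding $\bar\lambda_e$ from above. Let $z$ be the largest multiplier $\bar\lambda_e$ on a rod edge or switch at the given time. We obtain
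$$2\bar\lambda_e\le\sum_{e'}\bar\lambda_{e'}+O(1)+O(\varepsilon)z,$$
where $e'$ runs over the neighbors of $e$ along the path $P_1\cdots P_\ell F$ of its cell. Inverting the tridiagonal blocks, as in Lemma 3.4, gives $z=O(1)$.

Now let $e$ be a rod edge or presser, and suppose that $g_e>0$. Then $\bar\lambda_e=0$. Each off-diagonal entry in row $e$ of $M$ is either negative or $O(\varepsilon)$, and $e$ has no presser as a neighbor. Hence (3.12) gives
$$\delta^{-2}\ddot g_e\ge c_e-O(\varepsilon)>0 .$$
Since $\ddot g_e=0$ on the zero set of $g_e$, this function is convex. Its zero set is therefore an interval.

Outside that interval, $\tilde\nu_e=-\varepsilon^{-d(e)}\lambda_e^0\le-1/\varepsilon$, whereas $\nu_e=O(1)$. By (3.14), the complement has $\omega$-weighted measure $O(\varepsilon^2)$. Thus all rod edges and pressers are in contact on a common interval $T'=[\vartheta,1-\vartheta]$, with $\vartheta=O(\varepsilon)$.

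*Switches.* The boundary values $\gamma_v(0)$ and $\gamma_v(1)$ are at least $2^{-S}$, and $\dot\gamma_v=O(1)$. By (3.4), no switch is in contact outside $T'$.

On $T'$, every edge has either $\ddot{\tilde\gamma}_e=0$ or $\tilde\nu_e=0$. Applying Lemma 3.4 pointwise to (3.13) gives $\tilde\nu=O(1)$. We may therefore replace $\hat M$ by $N$ in (3.13). Lemma 3.5 then yields

$$\ddot{\tilde\gamma}_v=h_v-\tilde x_v-\tilde\zeta_v+O(\varepsilon), \tag{B.1}$$

where the $\tilde x_v$ are computed from the $\tilde\zeta_v$ by (3.3).

Let $U(t)$ be the set of cells whose switches are in contact at time $t$. If $v\notin U(t)$, then $\tilde\zeta_v=0$. If $v\in U(t)$, then (B.1) and $\tilde\zeta_v\ge0$ give $\tilde\zeta_v=(h_v-\tilde x_v)_++O(\varepsilon)$. Induction from the leaves shows that
$$\tilde x_v(t)=x_v^{U(t)}+O(\varepsilon).$$

Suppose inductively that the switches of the proper descendants of $v$ change status finitely often. On an interval between these changes, $h_v-x_v^{U(t)}$ is constant and has absolute value at least $2^{-S}$.

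- If it is positive, (B.1) shows that $\ddot{\tilde\gamma}_v>0$ wherever $\tilde\gamma_v>0$. Then $\tilde\gamma_v$ is convex, and its zero set there is empty or an interval.
- If it is negative, $\tilde\gamma_v$ is strictly concave and nonnegative, so it has no interior zero.

Hence $s_v$ also changes status finitely often.

Finally, consider an open interval on which the contact graph is constant. The multipliers of the absent edges vanish. By (2.3), those of the present edges solve a linear system whose matrix is a principal submatrix of $M(\alpha)$. This matrix is positive definite by (A.1). The multipliers are thus analytic functions of $(\alpha,\dot\alpha)$, and (2.2) is an analytic differential equation on that interval. It follows that $\alpha$ is piecewise analytic. $\square$
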